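# The Cost of Fitting a Binned Calibrator

Claude

*Autonomous unpublished manuscript*

## Abstract

The scaling-binning calibrator of Kumar, Liang and Ma fits a parametric map to a classifier's scores and discretizes it into $B$ bins. For the $\ell_2$ calibration error, fitting takes $O(1/\epsilon^2)$ labels however large $B$ is, although measuring the error of the result takes about $\sqrt B/\epsilon^2$. We ask whether fitting stays cheap, or at least cheaper than measuring, for other calibration errors. We answer this for Platt scaling, temperature scaling and all other regular parametric families. When $p$ is an even integer, minimizing the $\ell_p$ calibration error to within $\epsilon$ takes $\Theta(B^{1-1/(p-1)}/\epsilon^2)$ labels, while measuring it takes $\Theta(B^{1-1/p}/\epsilon^2)$. For every other $p$, including the ECE, the gap disappears: tuning a single temperature takes $\Theta(B/(\epsilon^2\log B))$ labels when $\epsilon$ is polynomially small in $B$. We then show that for any monotone family, continuous calibration error and approximation factor, and all but countably many accuracies, the growth rate is $B^{1-1/k}$ for an integer $k$. Finally, the two rates of Kumar, Liang and Ma hold together only for the squared error.

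## 1 Introduction

A forecaster is calibrated if it rains on 30% of the days for which she announces a 30% chance, and likewise for her other forecasts. Classifiers often fail this test. The usual repair passes their scores through a map with one or two parameters, as in Platt scaling [2] and temperature scaling [3].

Kumar, Liang and Ma [1] observed that the calibration error of such a continuous map cannot be measured, and proposed to average the map over $B$ bins. Their analysis gives two rates. The parameters can be *fitted* with $O(1/\epsilon^2)$ labels, since the binning steps use only unlabeled scores. The error of the result can be *measured* with $\widetilde O(\sqrt B/\epsilon^2)$ samples. Both improve on the $O(B/\epsilon^2)$ samples used by histogram binning [4].

These theorems concern the $\ell_2$ error. Practitioners usually report the $\ell_1$ error (ECE), and some tune the temperature directly against it [5]. How many labels does it take to find the best member of a scaling family for such an error? Can one find it without being able to tell how good it is?

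*We show that the cost of fitting grows with $B$ for every $p\neq2$*, even with one parameter (Theorem 3.1). The best parameter depends on the asymmetry of the residuals, and only bins that receive several labels reveal this asymmetry.

*We give a calibrator that matches the lower bound* (Theorem 4.1). It minimizes a debiased estimate of the error. For even $p$, the noisiest part of this estimate is the same for all candidates, so fitting is polynomially cheaper than measuring. For the ECE, finding the best temperature to high accuracy saves only a factor $\log B$ over histogram binning.

| Calibration error | Labels to fit | Labels to measure |
|---|---|---|
| $\ell_2$ (compare [1]) | $1/\epsilon^2$ | $B^{1/2}/\epsilon^2$ |
| $\ell_4$ | $B^{2/3}/\epsilon^2$ | $B^{3/4}/\epsilon^2$ |
| $\ell_p$, $p$ even | $B^{1-1/(p-1)}/\epsilon^2$ | $B^{1-1/p}/\epsilon^2$ |
| ECE and other $p$, fixed small $\epsilon$ | $B^{1-\Theta(\epsilon)}$ | $B^{1-\Theta(\epsilon)}$ |
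| ECE and other $p$, $B^{-O(1)}\le\epsilon\le c/\log B$ | $B/(\epsilon^2\log B)$ | $B/(\epsilon^2\log B)$ |

**Table 1.** Optimal rates for every regular scaling family. The fitting column is our main result. The measuring column parallels known results on norm estimation and is proved for comparison.

Finally, *we determine which growth rates are possible at all*. They are $1,B^{1/2},B^{2/3},\dots$ (Theorem 5.2), and the degree of a polynomial decides which one suffices at every accuracy (Theorem 5.3).

## 2 Setup and background

### 2.1 Calibration errors

A trained model gives each input a score in $(0,1)$, and $Y\in\{0,1\}$ is the label. We count labeled samples and regard unlabeled ones as free, so we take the score distribution to be known. We also assume that it has no atoms. Replacing the score by its rank then gives a variable $Z$ that is uniform on $(0,1)$. The calibration curve $r(z)=\mathbb E[Y\mid Z=z]$ is unknown and arbitrary.

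**Definition 2.1 (Calibration error).** For $1\le p<\infty$, the $\ell_p$ calibration error of a recalibrator $g$ is $\mathrm{CE}_p(g)=\|g(Z)-\mathbb E[Y\mid g(Z)]\|_p$.

### 2.2 Recalibration

The uniform-mass bins are $I_j=(\frac{j-1}B,\frac jB]$. For a function $h$, let $h_j$ be its average on $I_j$, and let $h_B$ be the step function with these values. Norms of vectors in $\mathbb R^B$ are those of the corresponding step functions.

A scaling-binning calibrator selects $g$ from a family $\mathcal G$ of strictly increasing maps $(0,1)\to(0,1)$ and outputs $g_B$. The values $g_j$ are distinct, so
$$\mathrm{CE}_p(g_B)=\Big(\frac1B\sum_{j=1}^B|r_j-g_j|^p\Big)^{1/p}.$$

**Definition 2.2 (Regular family).** The family $\mathcal G=\{g_\theta:\theta\in[0,1]^d\}$, with $d\ge1$, is regular if:

1. $g_\theta(z)$ has continuous partial derivatives in $\theta$ up to order $d+1$, bounded by a constant $M$.
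2. $\|g_\theta-g_{\theta'}\|_1\ge 2c_0|\theta-\theta'|$ for some $c_0>0$, where $|\cdot|$ is the maximum norm.

Let $x(z)$ be the logit of the score of rank $z$, and let $\sigma$ be the sigmoid. Platt scaling is the family $\sigma(ax(z)+b)$, with $(a,b)$ in a compact rectangle on which $a>0$. Temperature scaling fixes $b=0$. Both are regular. Condition 1 holds because the derivatives of $\sigma$ decay exponentially. Condition 2 holds by compactness, because the parametrization and its differential are injective.

### 2.3 Fitting and measuring

**Definition 2.3 (Label complexities).** Consider randomized algorithms that receive $n$ independent copies of $(Z,Y)$ and must succeed with probability at least $1-\delta$ for every $r$.

- $n_{\rm fit}$ is the least $n$ with which one can output $\hat g\in\mathcal G$ satisfying $\mathrm{CE}_p(\hat g_B)\le\inf_{g\in\mathcal G}\mathrm{CE}_p(g_B)+\epsilon$.
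- $n_{\rm meas}$ is the least $n$ with which, for any given $g\in\mathcal G$, one can estimate $\mathrm{CE}_p(g_B)$ to within $\epsilon$.

In Sections 3 and 4 we fix $p$, a regular $\mathcal G$, and $\delta\le1/4$. The positive constants $c,C,B_0,\epsilon_0$ may depend on these three, and we assume $B\ge B_0$ and $\epsilon\le\epsilon_0$. We write
$$F(k)=\frac{B^{1-1/\kappa}}{\kappa\,\epsilon^2},\qquad\text{where }\kappa=\lfloor\min\{k,\log B\}\rfloor .$$
This is nondecreasing in $k$, and is of order $B/(\epsilon^2\log B)$ once $k\ge\log B$.

## 3 Is Platt scaling cheap to fit?

In this section we show that having few parameters does not make fitting cheap. An example shows the obstacle.

**Example.** Suppose the residuals $r_j-g_j$ are drawn independently, and equal $-\eta$ with probability $2/3$ and $2\eta$ with probability $1/3$. We want to add a constant to $g$. For large $B$, the best constant is $0$ for $\ell_2$, $-\eta$ for the ECE, and about $0.33\eta$ for $\ell_4$.

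Now negate the residuals. The last two answers change sign, but the first two moments of the residuals do not change. A bin with at most two labels therefore looks the same in both cases. No bin is likely to have three labels until $n$ is of order $B^{2/3}$.

**Theorem 3.1 (Lower bound).**

(a) If $p$ is an even integer, then $n_{\rm fit}\ge cB^{1-1/(p-1)}/\epsilon^2$ and $n_{\rm meas}\ge cB^{1-1/p}/\epsilon^2$.

(b) Otherwise, both $n_{\rm fit}$ and $n_{\rm meas}$ are at least $c\,F(c/\epsilon)$.

The proof is in Appendix A. If $T$ is a typical residual, the direction in which the parameter should move is given by $\mathbb E[\operatorname{sign}(T)|T|^{p-1}]$. For even $p$ this is the moment of order $p-1$. For other $p$, no finite list of moments determines it. We construct residuals for which this quantity is nonzero while the low odd moments vanish.

The hard instances are nearly well specified: their best calibrator has error $O(\epsilon)$.

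The benchmark in [1] is the unbinned error $\inf_g\mathrm{CE}_p(g)$. Our instances have $r$ constant on each bin, and monotonicity gives $\|g-g_B\|_p\le B^{-1/p}$. The lower bounds for fitting therefore hold for that benchmark too whenever $\epsilon\ge B^{-1/p}$.

## 4 The debiased scaling-binning calibrator

### 4.1 Algorithm

**Step 1 (Counting).** Draw $N\sim\mathrm{Poisson}(n/2)$ and keep the first $N$ samples, giving up if $N>n$. Let $S_j$ be the number of positive labels in bin $j$, and let $\lambda=n/(2B)$.

**Step 2 (Debiasing).** For a polynomial $Q(u)=\sum_lq_lu^l$, define
$$\widehat Q(S)=\sum_l q_l\,\frac{S(S-1)\cdots(S-l+1)}{\lambda^l}.$$
If $p$ is even, let $P(x)=x^p$. Otherwise, let $P$ be the best uniform approximation to $|x|^p$ on $[-3,3]$ of degree at most $k=\lceil C/\epsilon\rceil$. Put
$$Q_{g,j}(u)=P(u-g_j),\qquad \widehat L(g)=\frac1B\sum_j\widehat Q_{g,j}(S_j).$$
The estimate of $\mathrm{CE}_p(g_B)$ is $\max\{\widehat L(g),0\}^{1/p}$.

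**Step 3 (Selection).** If $p$ is even, let $\hat g$ minimize $\widehat L$ over $\mathcal G$. Otherwise, split the kept samples at random into $m=O(1+\log(1/\epsilon)/\log B)$ batches. Compute the estimates on each batch with $\lambda/m$ in place of $\lambda$, and let $\hat g$ minimize their median over a $(1/k)$-net of $\mathcal G$ in the supremum norm. Output $\hat g_B$.

For $p=2$, minimizing $\widehat L$ is essentially the least-squares step of [1].

### 4.2 Analysis

**Theorem 4.1 (Upper bound).**

(a) If $p$ is an even integer, then $n_{\rm fit}\le CB^{1-1/(p-1)}/\epsilon^2$ and $n_{\rm meas}\le CB^{1-1/p}/\epsilon^2$.

(b) Otherwise, $n_{\rm meas}\le C\,F(C/\epsilon)$ and
$$n_{\rm fit}\le C\Big(1+\frac{\log(1/\epsilon)}{\log B}\Big)F(C/\epsilon).$$

Theorems 3.1 and 4.1 together give Table 1. The proof is in Appendix B, and the idea is as follows.

The variance of $\widehat L(g)$ has one term for each derivative of $P$. Controlling the terms up to order $k\ge p/2$ takes about $F(k)$ labels. For even $p$, the term of order $p$ comes from estimating $\frac1B\sum_jr_j^p$. This sum does not involve $g$, so its error has no effect on the minimizer.

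For example, take $p=4$, fix a small $\epsilon$, and suppose $B^{2/3}\ll n\ll B^{3/4}$. Then the algorithm finds an $\epsilon$-optimal calibrator, although no estimator can measure calibration errors to within $\epsilon$.

## 5 General calibration errors

We now drop regularity and let $\mathcal G$ be any nonempty family of strictly increasing maps. We also allow other errors and an approximation factor.

**Definition 5.1 (Discrepancy).** A discrepancy is a continuous function $D:[0,1]^2\to[0,\infty)$ that vanishes exactly on the diagonal. Its calibration error is $\mathrm{CE}_D(g_B)=\frac1B\sum_jD(g_j,r_j)$. For $\alpha\ge1$, fitting with factor $\alpha$ means achieving
$$\mathrm{CE}_D(\hat g_B)\le\alpha\inf_{g\in\mathcal G}\mathrm{CE}_D(g_B)+\epsilon.$$

The calibration bound of [1] is stated with $D(a,u)=(a-u)^2$ and $\alpha=2$. In this section $n_{\rm fit}$ and $n_{\rm meas}$ refer to $\mathrm{CE}_D$, and $B\to\infty$ with everything else fixed.

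**Theorem 5.2 (Possible rates).** For every $\mathcal G$, $D$ and $\alpha$ there are thresholds $\tau_0\ge\tau_1\ge\cdots$, with limit at most $0$, such that for all $k\ge1$ and $\epsilon>0$:

(a) If $\epsilon>\tau_k$, then $n_{\rm fit}=O(B^{1-1/k})$ for every $\delta$.

(b) If $\epsilon<\tau_{k-1}$, then $n_{\rm fit}=\Omega(B^{1-1/k})$ for all sufficiently small $\delta$.

So for every $\epsilon\in(0,\tau_0)$ that is not a threshold, and small $\delta$, the cost is $\Theta(B^{1-1/k})$ for an integer $k$. Rates such as $\log B$ or $B^{1/3}$ do not occur. We can also say when one exponent serves for all $\epsilon$.

**Theorem 5.3 (Degree criterion).** Let $\alpha=1$ and $k\ge1$. The following are equivalent.

1. $n_{\rm fit}=O(B^{1-1/k})$ for all $\epsilon,\delta$.
2. $n_{\rm fit}=o(B^{1-1/(k+1)})$ for all $\epsilon,\delta$.
3. For all $g,h\in\mathcal G$ and almost every $z$, the function $u\mapsto D(g(z),u)-D(h(z),u)$ is a polynomial of degree at most $k$ on $[0,1]$.

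The same equivalence holds for $n_{\rm meas}$, with $u\mapsto D(g(z),u)$ in item 3.

For the ECE, item 3 fails for every $k$ as soon as two members of $\mathcal G$ differ on a set of positive measure. Infinitely many exponents then occur as $\epsilon$ decreases.

**Corollary 5.4 (Uniqueness of the squared error).** Let $\mathcal G$ be Platt scaling, let the scores have full support in $(0,1)$, and let $\alpha=1$. Then $n_{\rm fit}=o(\sqrt B)$ and $n_{\rm meas}=o(B^{2/3})$ both hold for all $\epsilon,\delta$ if and only if $D(a,u)$ is a constant multiple of $(a-u)^2$.

Appendix C contains the proofs.

## 6 Related work

Following [1], Gupta et al. [6] proved distribution-free limits on recalibration, and Lee et al. [7] gave optimal tests based on debiasing. Berta et al. [9] estimate general calibration errors variationally. Gruber and Buettner [8] showed that, for errors induced by proper scores, the improvement due to an injective recalibration is easy to estimate. This is the mechanism behind the case $k=1$ of Theorem 5.3, whose converse is related to Savage's characterization of proper scores [24]. We know of no earlier result on the growth of $n_{\rm fit}$ with $B$ for $p\ne2$.

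The closest work on fitting concerns hypothesis selection. Devroye and Lugosi [10] obtain factor 3 in $L_1$. Goldenshluger [11] obtains factor 3 in $L_p$ and factor 1 in $L_2$. The optimal factors and sample sizes in total variation are now known [12–15], and Li et al. [16] study $L_1$ approximation factors in regression. This literature mainly asks which factors are possible with a sample size independent of the domain, which corresponds to $k=1$ in Theorem 5.2. Its lower bounds use specially built families. We find the cost of factor 1, for every $p$ and every regular family.

The distinction between even and other $p$ in *estimating* a norm is due to Lepski, Nemirovski and Spokoiny [17], with sharp rates in [18, 19]. Our measuring rates are the binned counterparts of these. We take polynomial approximation, factorial-moment estimators and moment-matching priors from that work and from [20]. Collision thresholds of the form $B^{1-1/k}$ appear in support-size estimation [21] and Rényi entropy estimation [22]. Optimizing an unbiased estimate of a criterion with noisy arguments is the corrected-score method [23].

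## 7 Conclusion

We have shown three things. 1. For even $p$, fitting has exponent $1-1/(p-1)$ in $B$, one step below measuring. 2. For the ECE and all other $p$, the two tasks have essentially the same cost. 3. In general, the exponents are of the form $1-1/k$, and the pair of rates in [1] singles out the squared error. Several questions remain.

1. **Unlabeled data.** Our upper bounds assume a known score distribution. How many unlabeled scores are enough?
2. **Very high accuracy.** For non-even $p$, our fitting bounds differ by a factor $\log(1/\epsilon)/\log B$ when $1/\epsilon$ is superpolynomial in $B$. Can it be removed for Platt scaling?
3. **Moderate $B$.** We have not optimized constants or run experiments. Does debiased fitting help at the bin counts used in practice?

## A Proofs for Section 3

We first check that binning keeps the parameters identifiable.

**Lemma A.1.** For large $B$, $\|g_{\theta,B}-g_{\theta',B}\|_1\ge c_0|\theta-\theta'|$ for all $\theta,\theta'$.

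*Proof.* Each quotient $(g_\theta-g_{\theta'})/|\theta-\theta'|$ has the form $\int_0^1\langle\nabla g_{\theta'+t(\theta-\theta')},u\rangle\,dt$ with $|u|=1$. This expression is continuous in $(\theta,\theta',u)$ as an element of $L_1$, so the quotients lie in a compact set. The maps $h\mapsto h_B$ are $L_1$ contractions that converge pointwise to the identity. They therefore converge uniformly on that set. ∎

The next lemma turns matching moments into indistinguishability.

**Lemma A.2.** Let $0<a\le1/2$. Let $V,V'$ be random variables bounded in absolute value by $w\le a/2$, with $\mathbb EV+\mathbb EV'=0$ and with equal moments of orders less than $k$. Fix $b_j\in[0,1]$ and $s_j\in\{-1,0,1\}$, with $b_j\in[a,1-a]$ whenever $s_j\ne0$.

Set $r=b_j+s_jV_j$ on $I_j$, using independent copies of $V$, and draw $n$ labeled samples. Do the same with $V'$. If $n\le c_akB^{1-1/k}/w^2$, where $c_a>0$ depends only on $a$, then the two laws of the sample are within $0.2$ in total variation.

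*Proof.* A $\mathrm{Poisson}(n)$ variable is at least $n$ with probability at least $1/2$. So it suffices to prove the bound $0.1$ for a $\mathrm{Poisson}(n)$ number of samples. The bins are then independent. Put $\lambda=n/B$.

Consider a bin with $s_j=1$, the case $s_j=-1$ being symmetric, and write $b=b_j$. The numbers $S,S'$ of ones and zeros are sufficient. Relative to $r_j=b$, the value $r_j=b+x$ has likelihood ratio
$$L_x=(1+x/b)^S\,(1-x/(1-b))^{S'}.$$
Let $\bar L,\bar L'$ be its averages over $x\sim V$ and $x\sim V'$. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$,
$$\log L_x\ge x\Big(\frac Sb-\frac{S'}{1-b}\Big)-(S+S')\frac{w^2}{a^2}.$$
Jensen's inequality and $\mathbb EV+\mathbb EV'=0$ give $\bar L+\bar L'\ge2\beta^{-(S+S')}$, where $\beta=e^{w^2/a^2}$.

Write $\mathbb E_0$ for expectation under $r_j=b$. The Poisson generating function gives
$$\mathbb E_0[\beta^{S+S'}L_xL_{x'}]=\exp\Big(\lambda(\beta-1)+\frac{\lambda\beta xx'}{b(1-b)}\Big).$$
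The squared Hellinger distance in this bin is therefore at most
$$\mathbb E_0\frac{(\bar L-\bar L')^2}{\bar L+\bar L'}\le\frac{e^{\lambda(\beta-1)}}2\sum_{l\ge k}\Big(\frac{\lambda\beta}{b(1-b)}\Big)^l\frac{(\mathbb EV^l-\mathbb EV'^l)^2}{l!}\le\frac{2e^{2y}y^k}{k!},$$
where $y=C_a\lambda w^2$ and $C_a$ depends only on $a$.

By assumption $y\le c'kB^{-1/k}$, where $c'=C_ac_a$ is as small as we like. Since $k!\ge(k/e)^k$, the bound is at most $2(e^3c')^k/B$. Squared Hellinger distance is subadditive over independent bins, and its square root bounds total variation. ∎

We now construct the residuals. Let $\Lambda_m$ be the Legendre polynomial of degree $m$. On $[-1,1]$ it is bounded by $1$ in absolute value and is orthogonal to all polynomials of lower degree.

**Lemma A.3.** There is a random variable $T$ with all moments finite such that $f(y)=\mathbb E|T-y|^p$ has $f'(0)<0$, and:

(a) If $p$ is even, then $|T|\le1$, and $T$ and $-T$ have equal moments of orders less than $p-1$.

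(b) Otherwise, for every $k\ge1$, the variables $T_k=k\sin(T/k)$ and $-T_k$ have equal moments of orders at most $k$.

*Proof.* (a) Let $T$ have density $(1+\Lambda_{p-1})/2$ on $[-1,1]$. Its odd moments below order $p-1$ vanish, and $f'(0)=-p\,\mathbb ET^{p-1}<0$.

(b) The function $\chi(t)=\operatorname{sign}(t)|t|^{p-1}$ is not a polynomial, so its distributional Fourier transform is not supported at the origin. By homogeneity, the transform does not vanish identically on $\{1<|\omega|<2\}$. Hence some Schwartz function $\psi$ with spectrum in this set has $\int\chi\psi\ne0$.

Taking real, imaginary or odd parts preserves the condition on the spectrum. After rescaling, we may therefore assume that $\psi$ is real and odd, that $\int\chi\psi>0$, and that $\max\{\psi,0\}$ is a probability density. Let $T$ have this density. For every $\phi$ of polynomial growth,
$$\mathbb E\phi(T)-\mathbb E\phi(-T)=\int\phi\psi .$$
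For $l\le k$, the function $\sin^l(t/k)$ has only frequencies in $[-1,1]$, so its integral against $\psi$ is zero. Finally, $f'(0)=-p\,\mathbb E\chi(T)=-\frac p2\int\chi\psi<0$. ∎

### A.1 Lower bound (proof of Theorem 3.1)

**Choosing a direction.** Let $\theta_0$ be the center of the cube. Let $b=g_{\theta_0}$, and let $v$ be the derivative of $g_\theta$ at $\theta_0$ in the first coordinate direction $e_1$. Then $|v|\le M$, and $\|v_B\|_1\ge c_0$ by Lemma A.1. Choose $y_0,\mu>0$ such that $f(y)\le f(0)-\mu y$ on $[0,y_0]$, and put $t=y_0/M$.

Fix $\zeta\le1/8$, to be chosen below. For bins contained in $[\zeta,1-\zeta]$, let $s_j=1$ if $v_j\ge0$ and $s_j=-1$ otherwise. On these bins $b_j\in[a,1-a]$, where $a=\min\{b(\zeta),1-b(1-\zeta)\}$. On the other bins let $s_j=0$. They have total mass at most $4\zeta$ when $B\ge1/\zeta$.

For $\Delta\in\mathbb R^B$ define
$$N_\pm(\Delta)=\Big(\frac1B\sum_j\mathbb E|\Delta_j\mp s_jT|^p\Big)^{1/p},\qquad N_0=N_\pm(0)\le\|T\|_p.$$
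By the triangle inequality,
$$N_+(\Delta)+N_-(\Delta)\ge2N_0.\tag{1}$$
Also,
$$N_\pm(\pm tv_B)^p\le N_0^p-\mu t(c_0-4\zeta M)+4\zeta y_0^p.$$
Choose $\zeta$ so that the right side is at most $N_0^p-\mu tc_0/2$. Since $N_0$ is bounded, there is a constant $\gamma>0$ with
$$N_\pm(\pm tv_B)\le N_0-5\gamma.\tag{2}$$

**The two priors.** Let $\eta=\epsilon/\gamma$. For even $p$, take $k=p-1$ and $W=T$. Otherwise take $W=T_k$ with $k_0\le k\le a/(2\eta)$, where $k_0$ is large enough that $\|T_k-T\|_p\le\gamma/3$. Such a $k_0$ exists by dominated convergence. In both cases $|W|\le\min\{k,|T|\}$.

Under the prior $\pm$, set $r=b_j\pm\eta s_jW_j$ on $I_j$, with independent copies $W_j$ of $W$. Write
$$\Delta_\theta=(g_{\theta,B}-b_B)/\eta,\qquad E_\pm(\theta)=\mathrm{CE}_p(g_{\theta,B})/\eta=\|\Delta_\theta\mp (s_jW_j)_j\|_p .$$
Let $K=\max\{t,2\|T\|_p/c_0\}$. We claim that for large $B$, with prior probability at least $0.9$,
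$$|E_\pm(\theta)-N_\pm(\Delta_\theta)|\le\gamma\quad\text{whenever }|\theta-\theta_0|\le K\eta.\tag{3}$$

The vectors $\Delta_\theta$ in question are uniformly bounded, and have a $(\gamma/6)$-net of constant size in the supremum norm. At each net point, $E_\pm^p$ is an average of $B$ independent terms of bounded variance. By Chebyshev's inequality, with probability at least $0.9$ all these averages are within $(\gamma/3)^p$ of their means. Taking $p$-th roots, replacing $W$ by $T$, and leaving the net each cost at most $\gamma/3$. This proves (3).

**From fitting to testing.** Suppose (3) holds, and let $\theta_\pm=\theta_0\pm t\eta e_1$. For small $\epsilon$, Taylor's theorem gives $\|\Delta_{\theta_\pm}\mp tv_B\|_\infty\le\gamma$. By (2) and (3), $E_\pm(\theta_\pm)\le N_0-3\gamma$.

Any $\epsilon$-optimal $\theta$ thus has $E_\pm(\theta)\le N_0-2\gamma$. By Lemma A.1,
$$c_0|\theta-\theta_0|/\eta\le\|\Delta_\theta\|_p\le E_\pm(\theta)+E_\pm(\theta_0)\le2N_0.$$
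So (3) applies to $\theta$, and $\theta$ lies in $A_\pm=\{\theta:N_\pm(\Delta_\theta)<N_0\}$.

The sets $A_+$ and $A_-$ are deterministic, and they are disjoint by (1). A fitting algorithm lands in $A_\pm$ with probability at least $0.65$ under the prior $\pm$. The two sample laws are therefore at least $0.3$ apart in total variation. Lemma A.2, with $V=-V'=\eta W$ and $w=k\eta$, gives
$$n_{\rm fit}\ge cB^{1-1/k}/(k\epsilon^2).$$
This is the claim for even $p$. For other $p$, take $k=\lfloor\min\{a\gamma/(2\epsilon),\log B\}\rfloor$.

**Measuring.** Let $p$ be non-even. On the events (3), we have $E_+(\theta_+)\le N_0-3\gamma$ and, by (1), $E_-(\theta_+)\ge N_0+3\gamma$. Measuring the error of $g_{\theta_+}$ therefore distinguishes the priors, and the same bound follows.

For even $p$, set $r=b_j+\eta s_jW_j$ on $I_j$, where $W$ has density $(1+\Lambda_p)/2$ under one prior and $(1-\Lambda_p)/2$ under the other. These laws are centered, agree in their moments below order $p$, and have different $p$-th moments. For large $B$, the error of $g_{\theta_0,B}$ concentrates at two values at least $c\eta$ apart. Take $\eta=C\epsilon$ and apply Lemma A.2 with $k=p$. ∎

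## B Proofs for Section 4

Step 1 gives up with probability at most $2/n$, which is less than $\delta/2$ for the sample sizes below. We may therefore treat the $S_j$ as independent $\mathrm{Poisson}(\lambda r_j)$ variables.

**Lemma B.1.** If $S\sim\mathrm{Poisson}(\lambda u)$, then $\mathbb E\widehat Q(S)=Q(u)$ and
$$\operatorname{Var}\widehat Q(S)=\sum_{i\ge1}\frac{Q^{(i)}(u)^2\,u^i}{i!\,\lambda^i}.$$

*Proof.* The estimator of $u^l$ is the coefficient of $x^l/l!$ in $(1+x/\lambda)^S$. We have $\mathbb E(1+x/\lambda)^S=e^{xu}$ and
$$\mathbb E\big[(1+x/\lambda)^S(1+y/\lambda)^S\big]=e^{xu+yu+xyu/\lambda}=\sum_{i\ge0}\frac{u^i}{i!\,\lambda^i}\,(\partial_u^ie^{xu})(\partial_u^ie^{yu}).$$
Compare coefficients and extend bilinearly. ∎

**Lemma B.2.** Let $Q_1,\dots,Q_B$ be polynomials of degree at most $k$. Let $\rho>0$, $h\in[0,\infty)^B$ and $H\ge\max\{\rho,\|h\|_p\}$. Suppose $|Q_j^{(i)}(r_j)|$ is at most $A^ih_j^{p-i}$ for $1\le i\le p$, and at most $A^i\rho^{p-i}$ for $i>p$. Then
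$$\operatorname{Var}\Big(\frac1B\sum_j\widehat Q_j(S_j)\Big)\le\rho^2H^{2p-2}\,\Gamma,\qquad \Gamma=\sum_{i=1}^k\frac1{i!}\Big(\frac{A^2}{\lambda\rho^2}\Big)^iB^{-\min\{1,2i/p\}}.$$

*Proof.* By Lemma B.1, the variance is at most $\sum_i(i!\lambda^iB)^{-1}\cdot\frac1B\sum_jQ_j^{(i)}(r_j)^2$. There are three cases.

- If $i<p/2$, then $\max_jh_j\le B^{1/p}H$ gives $\frac1B\sum_jh_j^{2(p-i)}\le B^{1-2i/p}H^{2(p-i)}$.
- If $p/2\le i\le p$, then Jensen's inequality gives $\frac1B\sum_jh_j^{2(p-i)}\le H^{2(p-i)}$.
- If $i>p$, the corresponding factor is $\rho^{2(p-i)}$.

Since $\rho\le H$, both $H^{2(p-i)}$ and $\rho^{2(p-i)}$ are at most $H^{2p-2}\rho^{2-2i}$. ∎

To pass from $p$-th powers to errors we use the following fact. For $x,y\ge0$,
$$|x^p-y^p|\le C\rho(y+\rho)^{p-1}\quad\Longrightarrow\quad|x-y|\le C'\rho.\tag{4}$$
If $y\ge\rho$, this follows from $|x-y|\le|x^p-y^p|/y^{p-1}$. Otherwise it follows from $|x-y|^p\le|x^p-y^p|$.

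### B.1 Even $p$ (proof of Theorem 4.1(a))

Let $k=p$ for measuring and $k=p-1$ for fitting. Define $\rho$ by $n=B^{1-1/k}/\rho^2$, so that $1/(\lambda\rho^2)=2B^{1/k}$. Since $k\ge p/2$, we have $i/k\le\min\{1,2i/p\}$ for all $i\le k$. Hence $\Gamma\le C$ whenever $A$ is a constant. It suffices to achieve accuracy $C\rho$.

**Measuring.** Apply Lemma B.2 with $Q_j(u)=(u-g_j)^p$, $h_j=|r_j-g_j|+\rho$ and $H=\mathrm{CE}_p(g_B)+\rho$. Chebyshev's inequality and (4) finish the proof.

**A uniform bound for differences.** Let $L(\theta)=\mathrm{CE}_p(g_{\theta,B})^p$. Let $\theta^*$ minimize $L$, and put $E^*=L(\theta^*)^{1/p}$. Define
$$X(\theta)=\widehat L(g_\theta)-\widehat L(g_{\theta^*})-L(\theta)+L(\theta^*).$$
For $s\ge s_0:=E^*+\rho$, let $\Theta_s$ be the set of parameters within distance $s$ of $\theta^*$. It is a box with side lengths between $\bar s=\min\{s,1\}$ and $2\bar s$.

On an interval of length $\ell$, we have $\sup|\phi|\le\operatorname{avg}|\phi|+\ell\operatorname{avg}|\phi'|$. Applying this in each coordinate gives
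$$\sup_{\Theta_s}|X|\le\sum_{J\subseteq\{1,\dots,d\}}(2\bar s)^{|J|}\operatorname{avg}_{\Theta_s}|\partial_JX|,\tag{5}$$
where $\partial_J$ differentiates once in each coordinate of $J$.

For fixed $\theta\in\Theta_s$, the variable $\bar s^{|J|}\partial_JX(\theta)$ is the centered average of the estimators of
$$Q_j(u)=\bar s^{|J|}\,\partial_J\big[(u-g_{\theta,j})^p-(u-g_{\theta^*,j})^p\big].$$
These polynomials have degree at most $p-1$, because $u^p$ cancels.

Put $h_j=|r_j-g_{\theta^*,j}|+s$, so that $|r_j-g_{\theta,j}|\le Ch_j$. Then $|Q_j^{(i)}(r_j)|\le Ch_j^{p-i}$ for $i\le p$. This is immediate for $J=\emptyset$. For other $J$, the chain rule writes $Q_j$ as a combination, with bounded coefficients, of the terms $\bar s^{|J|}(u-g_{\theta,j})^{p-l}$ for $1\le l\le\min\{|J|,p\}$. The bound then follows from $\bar s^{|J|}\le h_j^l$.

Lemma B.2 with $H=2s$, together with (5), now gives
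$$\mathbb E\sup_{\Theta_s}|X|\le C\rho s^{p-1}.$$

**Fitting.** Let $s_m=2^ms_0$ and
$$W=\sum_{m\ge0}2^{-m/2}\,\frac{\sup_{\Theta_{s_m}}|X|}{\rho\,s_m^{p-1}}.$$
Then $\mathbb EW\le C$. Let the output $\hat\theta$ have error $E=E^*+x$, and suppose $x>\rho$, so that $E>s_0$.

Lemma A.1 gives $c_0|\hat\theta-\theta^*|\le2E$. Hence $\hat\theta\in\Theta_{s_m}$ for some $m$ with $s_m\le CE$. Since $\hat\theta$ minimizes $\widehat L$,
$$xE^{p-1}\le E^p-(E^*)^p\le|X(\hat\theta)|\le CW\rho E^{p-1}(E/s_0)^{1/2}.$$
Moreover $E/s_0=(E^*+x)/(E^*+\rho)\le x/\rho$. Therefore $x\le CW^2\rho$. Markov's inequality for $W$ completes the proof. ∎

### B.2 Other $p$ (proof of Theorem 4.1(b))

We use three classical facts [25].

- *Jackson's theorem.* The best approximation $P_k$ of degree at most $k$ to $|x|^p$ on $[-3,3]$ has uniform error at most $C_pk^{-p}$.
- *Bernstein's growth bound.* If $Q$ has degree at most $k$ and $|Q|\le1$ on $[-3,3]$, then $|Q(3\cos\xi)|\le e^{k|\operatorname{Im}\xi|}$ for all complex $\xi$.
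- *Interpolation of derivatives.* For smooth $\phi$ on an interval of length $\ell$, and $i<m$, we have $\sup|\phi^{(i)}|\le C_m(\ell^{-i}\sup|\phi|+\ell^{m-i}\sup|\phi^{(m)}|)$.

**Lemma B.3.** There is $A=A(p)$ such that for $|x|\le1$,
$$|P_k^{(i)}(x)|\le\begin{cases}A^i(|x|+1/k)^{p-i},&1\le i\le p,\\ A^ik^{i-p},&i>p.\end{cases}$$

*Proof.* Let $Q$ be as in Bernstein's bound. If $z=3\cos\xi$ and $|\operatorname{Re}z|\le5/2$, then $|\sin\operatorname{Re}\xi|\ge1/3$, and so $|\operatorname{Im}\xi|\le|\operatorname{Im}z|$. For $i\le k$, Cauchy's estimate on circles of radius $i/(2k)$ gives $|Q^{(i)}|\le(4k)^i$ on $[-2,2]$. For $i>k$ the derivative vanishes.

Put $k_l=\lfloor k/2^l\rfloor$. Write $P_k$ as $P_1$ plus the differences $P_{k_l}-P_{k_{l+1}}$ over all $l$ with $k_l\ge2$. Each difference has degree at most $k_l$ and norm at most $Ck_l^{-p}$. For $i>p$, it follows that on $[-2,2]$,
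$$|P_k^{(i)}|\le C4^i\sum_lk_l^{\,i-p}\le A^ik^{i-p}.$$

For $i\le p$, let $\phi$ be $P_k$ minus the Taylor polynomial of $|\cdot|^p$ of degree $i-1$ at $x$. On $[x,x+1/k]$,
$$|\phi|\le Ck^{-p}+Ck^{-i}(|x|+1/k)^{p-i}.$$
Apply the interpolation inequality with $m=\lfloor p\rfloor+1$, using the bound just proved for $\phi^{(m)}=P_k^{(m)}$. ∎

**One batch.** Let $\rho=1/k$ and $\kappa=\min\{k,\lfloor\log B\rfloor\}$. By the choice of $B_0$ and $\epsilon_0$, we may assume that $\kappa$ exceeds $p$ and any other fixed constant. Fix $g$ and let $E=\mathrm{CE}_p(g_B)$. By Lemma B.3, Lemma B.2 applies to the $Q_{g,j}$ with $h_j=|r_j-g_j|+\rho$ and $H=E+\rho$.

For any constant $\mu>0$, a batch of expected size $C\,F(k)$ makes $A^2/(\lambda\rho^2)\le\mu\kappa B^{1/\kappa}$. Then
$$\Gamma\le\sum_{i=1}^k\frac{(\mu\kappa)^i}{i!}\,B^{\,i/\kappa-\min\{1,2i/p\}}.$$

Let $q=\max\{2,p\}$. For $i\le\kappa/2$, the exponent of $B$ is at most $-1/q$. These terms sum to at most $e^{\mu\kappa}B^{-1/q}\le e^{(\mu-1/q)\kappa}$.

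For $i>\kappa/2$, the power of $B$ is $B^{i/\kappa-1}$. This is at most $1$ if $\kappa=k$, and at most $e^{2i}$ if $\kappa=\lfloor\log B\rfloor$. Each such term is therefore at most $(2e^3\mu)^i$.

For small $\mu$ we conclude that $\Gamma\le e^{-c\kappa}$. The bias of $\widehat L(g)$ as an estimate of $E^p$ is at most $C\rho^p$, by Jackson's theorem. By Chebyshev's inequality and (4), the estimate of $E$ is within $C\rho$ except with probability $e^{-c\kappa}$. Taking $k$ to be a large enough multiple of $1/\epsilon$ proves the bound on $n_{\rm meas}$.

**Selection.** The $m$ batches are independent by Poisson thinning. Their median fails with probability at most $(4e^{-c\kappa})^{m/2}$. The net has at most $(Ck)^d$ members, so
$$m=O\Big(1+\frac{\log k}{\kappa}\Big)=O\Big(1+\frac{\log(1/\epsilon)}{\log B}\Big)$$
batches make all medians accurate with probability at least $1-\delta/2$. The selected member then has excess error at most $(2C+1)\rho\le\epsilon$. ∎

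## C Proofs for Section 5

Let $\bar{\mathcal G}$ be the closure of $\mathcal G$ in $L_1$. It is compact by Helly's selection theorem. Let $\mathcal M$ be the weakly compact set of laws of pairs $(Z,U)\in[0,1]^2$ with $Z$ uniform. Define
$$\ell_g(\nu)=\int D(g(z),u)\,d\nu,\qquad R(g,\nu)=\ell_g(\nu)-\alpha\min_{h\in\bar{\mathcal G}}\ell_h(\nu).$$

If $\omega$ is a concave modulus of continuity for $D$, then $|\ell_g(\nu)-\ell_h(\nu)|\le\omega(\|g-h\|_1)$. A monotone $g$ has only countably many jumps, so $\ell_g$ is weakly continuous on $\mathcal M$. Hence $R$ is jointly continuous.

Let $\nu_r$ be the law of $(Z,r_B(Z))$. Since $\|g-g_B\|_1\le1/B$,
$$|\mathrm{CE}_D(g_B)-\ell_g(\nu_r)|\le\omega(1/B).\tag{6}$$

Write $\nu\sim_k\nu'$ if the two laws have the same conditional moments $\mathbb E[U^i\mid Z]$ for all $i\le k$. The thresholds are
$$\tau_k=\sup_{\nu\in\mathcal M}\ \min_{g\in\bar{\mathcal G}}\ \sup_{\nu'\sim_k\nu}R(g,\nu').$$

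### C.1 Possible rates (proof of Theorem 5.2)

The thresholds are nonincreasing because the equivalence classes shrink with $k$. Given $\beta>0$, some polynomial approximates $D$ uniformly within $\beta$. For $k$ at least its degree, $\nu\sim_k\nu'$ implies $|\ell_g(\nu)-\ell_g(\nu')|\le2\beta$ for every $g$. A minimizer $g$ for $\nu$ then has $R(g,\nu')\le4\beta$. Thus $\lim_k\tau_k\le0$.

**Upper bound.** Fix $\tau_k<\epsilon'<\epsilon$. Call two laws *$t$-close* if their integrals of $u^iz^l$ differ by at most $1/t$ for all $i\le k$ and $l\le t$. We claim that for some $t$, every $\nu$ has a $g(\nu)\in\mathcal G$ with $R(g(\nu),\nu')<\epsilon'$ for all $t$-close $\nu'$.

Otherwise, take a counterexample $\nu_t$ for each $t$, and pass to a subsequence converging to some $\nu$. By the definition of $\tau_k$, there is $g\in\mathcal G$ with $R(g,\nu')<\epsilon'$ for all $\nu'\sim_k\nu$. Choose $\nu_t'$ that is $t$-close to $\nu_t$ and has $R(g,\nu'_t)\ge\epsilon'$. Any limit point $\nu'$ satisfies $\nu'\sim_k\nu$ and $R(g,\nu')\ge\epsilon'$, a contradiction.

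The integral of $u^iz^l$ under $\nu_r$ is $\frac1B\sum_j(z^l)_jr_j^i$. By Lemma B.1, it has an unbiased estimator with variance at most $C_k\sum_{i'=1}^k(B\lambda^{i'})^{-1}$. If $n\ge KB^{1-1/k}$ with $K\ge2$, this is $O(1/K)$.

For a large constant $K$, all the finitely many estimates are therefore within $1/(2t)$ with probability at least $1-\delta$. Choose any $\nu$ that agrees with them to within $1/(2t)$, and output $g(\nu)$. The law $\nu_r$ is $t$-close to $\nu$, so (6) gives the guarantee for large $B$.

**Lower bound.** Fix $\epsilon<\epsilon'<\tau_{k-1}$. By the definition of $\tau_{k-1}$ and compactness, there are finitely many laws $\nu_1,\dots,\nu_N$, all equivalent under $\sim_{k-1}$, such that the open sets $A_m=\{g:R(g,\nu_m)>\epsilon'\}$ cover $\bar{\mathcal G}$.

Under prior $m$, let $r$ be constant on bins, with the $r_j$ drawn independently from the law of $U$ given $Z\in I_j$ under $\nu_m$. The mean of $\mathrm{CE}_D(g_B)$ is $\ell_{g_B}(\nu_m)$. Chebyshev's inequality on finite $L_1$-nets shows that
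$$\sup_g|\mathrm{CE}_D(g_B)-\ell_g(\nu_m)|\to0\quad\text{in probability.}$$
So with prior probability $1-o(1)$, every output in $A_m$ is a failure.

Suppose $n\le B^{1-1/k}/2$. The probability that some bin receives $k$ or more samples is at most $n^k/B^{k-1}\le1/2$. Conditional on the complementary event, the law of the sample depends only on moments of the $r_j$ below order $k$. It is therefore the same under all the priors.

Under this common law, the output lies in some $A_m$ with probability at least $1/N$. The failure probability under prior $m$ is at least $1/(2N)-o(1)$. This proves (b) for $\delta<1/(2N)$. ∎

### C.2 Degree criterion (proof of Theorem 5.3)

By Theorem 5.2, items 1 and 2 are each equivalent to $\tau_k=0$. Item 3 makes every difference $\ell_g-\ell_h$ constant on the classes of $\sim_k$, so it implies $\tau_k=0$.

Conversely, suppose $\tau_k=0$, and fix $g,h\in\mathcal G$. Let $\pi$ be Lebesgue measure on the square. Consider the signed measure
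$$d\xi=\phi(z)\,\Lambda_m(2u-1)\,d\pi,$$
where $m>k$ and $\phi$ is measurable with $|\phi|\le1$. Let $\pi_g$ be the law of $(Z,g(Z))$. For $\beta\in(0,1)$ and $t\in[0,1]$, put
$$\nu_t=(1-\beta)\big((1-t)\pi_g+t\pi_h\big)+\beta\pi.$$

Both $\nu_t+\beta\xi$ and $\nu_t-\beta\xi$ lie in the class of $\nu_t$. Since $\tau_k=0$, some $f_t\in\bar{\mathcal G}$ minimizes $\ell$ throughout that class. Therefore, for all $t,t'$,
$$(\ell_{f_{t'}}-\ell_{f_t})(\nu_t)\ge\beta\,|(\ell_{f_{t'}}-\ell_{f_t})(\xi)|.$$
Adding the same inequality with $t$ and $t'$ exchanged gives
$$2\beta\,|(\ell_{f_{t'}}-\ell_{f_t})(\xi)|\le(t'-t)\,(\ell_{f_{t'}}-\ell_{f_t})(\nu_0-\nu_1).$$
Sum this over consecutive points of $\{0,1/N,\dots,1\}$. The right side telescopes to $O(1/N)$. Letting $N\to\infty$ yields $\ell_{f_0}(\xi)=\ell_{f_1}(\xi)$.

Optimality of $f_0$ for $\nu_0$ gives $(1-\beta)\int D(f_0,g)\,dz\le\beta\max D$. Since $D$ vanishes only on the diagonal, compactness shows that $f_0\to g$ in $L_1$ as $\beta\to0$. Likewise $f_1\to h$. Hence $\ell_g(\xi)=\ell_h(\xi)$.

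This holds for every $\phi$ and every $m>k$. So for almost every $z$, the continuous function $D(g(z),\cdot)-D(h(z),\cdot)$ has no Legendre components above degree $k$. This is item 3.

For measuring, suppose first that item 3 holds. Then $\ell_g(\nu_r)=\frac1B\sum_jQ_j(r_j)$ for uniformly bounded polynomials $Q_j$ of degree at most $k$. Lemma B.1 and (6) give item 1, which implies item 2.

If item 3 fails, then $\ell_g(\xi)\ne0$ for some $g$ and some $\xi$ as above. The laws $\pi\pm\xi$ are equivalent under $\sim_k$ and have different values of $\ell_g$. Build priors from them as in Section C.1. The errors of $g_B$ concentrate at these two values, while the sample laws are within $n^{k+1}/B^k$ in total variation. Thus item 2 fails for small $\epsilon$ and $\delta$. ∎

### C.3 The squared error (proof of Corollary 5.4)

The squared error has both properties by Theorem 5.3.

Conversely, suppose both hold. Full support makes each Platt map a continuous bijection of $(0,1)$. By Theorem 5.3 for measuring with $k=2$, and by continuity, $D(a,\cdot)$ has degree at most two for every $a\in(0,1)$. It is nonnegative and vanishes at the interior point $a$. Hence $D(a,u)=w(a)(a-u)^2$ for a continuous function $w$.

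Theorem 5.3 for fitting with $k=1$ gives $w(g(z))=w(h(z))$ for all $g,h\in\mathcal G$ and all $z$. Fix $g$ with an interior intercept. Varying the intercept moves $g(z)$ over a neighborhood of its value, so $w$ is locally constant on $(0,1)$. It is therefore constant. ∎
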